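# On the accuracy of moment matching in stochastic programs with fixed recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of a probability distribution a stochastic program can detect. Consider a two-stage problem with fixed linear or semidefinite recourse of size $m$, whose second stage satisfies strong duality and has an optimal value Lipschitz in the random data. Let the data be Gaussian, or independent, or form a Markov chain of length $d$. We show that every distribution with the same moments (in the Gaussian case) or marginals of order $k=\delta^{-3/2}\,\mathrm{polylog}(md/\delta)$ gives the same expected cost, up to a fraction $\delta$ of the size of the random fluctuations. Here size is measured in the seminorm of the Lipschitz condition. Consequently, for fixed $\delta$, the minimax problem over all such distributions reduces to the nominal one. For Gaussian or finitely supported data, one deterministic scenario set of quasi-polynomial size serves all these problems. The bound on $k$ is optimal up to a fixed power in its dependence on $\log m$ and $1/\delta$. For independent data and bounded primal and dual solutions we prove a multi-stage version, in which the horizon affects $k$ only through logarithms of the problem's size and solution bounds.

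**Key words:** stochastic programming, fixed recourse, moment matching, scenario generation, minimax problems, bounded independence, semidefinite programming, multi-stage stochastic programming.

## 1 Introduction

A stochastic program

$$\operatorname*{Min}_{x\in X}\big\{f_P(x):=\mathbb E_P[F(x,\xi)]\big\},\qquad \xi=(\xi_1,\dots,\xi_d), \tag{1.1}$$

is hardly ever solved for the distribution $P$ which appears in it. The modeler knows only some features of $P$, and the solver needs finitely many scenarios. In both cases $P$ is replaced with another distribution $\mu$, and one hopes that $f_\mu$ is close to $f_P$. Shapiro and Nemirovski [22] explain why this hope is justified for two-stage problems when $\mu$ is a Monte Carlo sample and moderate accuracy is sought. High accuracy is out of reach even for simple distributions (cf., [10]). Their discussion suggests three further questions.

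(i) Do the scenarios have to be random? A sample can fail, and in the black box setting this cannot be avoided [22, Observation 1]. Usually, however, $P$ is simple and known, and $F$ is the value of an explicit linear program. Is there a moderately sized scenario set which never fails?

(ii) How much do we need to know about $P$? If only some moments are trusted, one considers the minimax problem

$$\operatorname*{Min}_{x\in X}\ \sup_{\mu\in\mathfrak P}f_\mu(x), \tag{1.2}$$

where $\mathfrak P$ consists of all distributions with these moments. With one-dimensional marginals alone, (1.2) can be very far from (1.1) (cf., [1]). At what order do the two problems come together?

(iii) What remains of the answers when there are many stages?

The first two questions both ask whether *moment matching* works. This way of generating scenarios was popularized by Høyland and Wallace [12] and is still being developed (e.g., [7, 18]). It has also been criticized, since distributions with a few equal moments can lead to very different decisions [11]. The convergence estimates known to us are for fixed dimension [18]. Dimension-free estimates for Quasi-Monte Carlo methods use randomization and a low effective dimension [16]. For general convex Lipschitz integrands the order of matching has to be proportional to $d$ (see Section 4).

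We show that the situation is different when $F$ is the value of a linear or semidefinite program of size $m$ with a deterministic recourse matrix. Under assumption (A) of Section 3, which covers linear problems with complete recourse and deterministic costs, matching of order

$$k=O(1)\,r^4\,\delta^{-3/2}\log^{5/2}(mr/\delta)$$

gives $|f_\mu(x)-f_P(x)|\le\delta\,w_4(x)$ for all $x$ (Theorem 2). Here $O(1)$ stands for absolute constants, and $w_4(x)$ measures the cost of compensating the random fluctuations. The parameter $r$ equals $1$ for Gaussian or independent data and $\lceil\log_2(d+1)\rceil$ for any Markov chain. No mixing condition and no lower bound on the probabilities of atoms are needed. Theorem 3 is the multi-stage counterpart, for independent data and bounded solutions.

The result does not supersede Monte Carlo sampling. The number of scenarios is quasi-polynomial, and the scale $w_4$ can be much larger than the variation of $F$ over $X$, which is the scale used in [22]. We show that no such theorem holds on the latter scale.

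The closest earlier work lies outside stochastic programming. Braverman [4] proved that bounded depth circuits cannot distinguish polylogarithmic independence from full independence. The factorization of duality gaps used in Section 3 is due to Yannakakis [23]. Lee, Raghavendra and Steurer [15] used entropy to approximate semidefinite factors by squares of low degree polynomials. Brown-Cohen and Raghavendra [6] derived lower bounds for linear programs from low degree comparison of two distributions.

Most recently, the preprint [9] combined bounded independence, noise and low degree approximation on the Boolean cube to obtain exponential lower bounds on sizes of linear and semidefinite formulations; see also Kothari and Lin [14]. Our argument uses the same three ingredients, and we do not claim this mechanism, or the Boolean case of Theorem 1, as new. Our application needs arbitrarily weak noise, a mean square error bound, and constants independent of the marginals, and Section 2 proves such a statement from scratch. To our knowledge, the two-sided estimates for stochastic programs are new. They allow random costs together with random constraints, and cover dependent data (two stages) and many stages (independent data).

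## 2 Smoothed semidefinite functions are close to semidefinite polynomials

In this section $(\Xi,P)$ is one of two basic models.

**(F)** $\Xi=\Xi_1\times\dots\times\Xi_d$ is finite, and $P$ is a product distribution charging every point. $V_k$ is the span of the functions which depend on at most $k$ coordinates.

**(G)** $\Xi=\mathbb R^d$, and $P$ is the standard normal distribution. $V_k$ is the space of polynomials of degree at most $k$.

In both cases $V_jV_k\subset V_{j+k}$. A distribution $\mu$ on $\Xi$ *matches $P$ to order $k$* if $\mathbb E_\mu=\mathbb E_P$ on $V_k$.

Let $\Pi_n$ be the orthogonal projector of $L^2(P)$ onto $V_n\ominus V_{n-1}$, and put

$$U_\theta:=\sum_{n\ge0}e^{-\theta n}\Pi_n .$$

For $\theta\ge0$ and $\rho=e^{-\theta}$ we have $U_\theta f(\xi)=\mathbb E[f(\xi')\mid\xi]$, where $\xi'$ is a noisy copy of $\xi$. In model (F) each coordinate is kept with probability $\rho$ and resampled otherwise. In model (G), $\xi'=\rho\xi+\sqrt{1-\rho^2}\,g$ with an independent standard normal $g$. Thus $U_\theta$ is a symmetric Markov semigroup.

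Operators act on matrix functions entrywise, and "$A\in V_k$" refers to all entries. We write $\langle A,A'\rangle=\operatorname{Tr}(A^TA')$, $|A|=\langle A,A\rangle^{1/2}$ and $\|A\|_p=(\mathbb E_P|A|^p)^{1/p}$. The cone of positive semidefinite $m\times m$ matrices is $\mathbf S^m_+$. For a symmetric $A$ with negative part $A_-$, the number $|A_-|$ is the distance from $A$ to this cone.

We need three lemmas. The first uses the analytic continuation method of Mendel and Naor [19].

**Lemma 1** *There is an absolute constant $c>0$ with the following property. For every $\tau\in(0,1]$, every $k$ and every matrix function $M\in L^4(P)$, some $\widehat M\in V_k$ satisfies*

$$\|U_\tau M-\widehat M\|_4\le (c\tau^{3/2})^{-1}\exp(-ck\tau^{3/2})\,\|M\|_4 .$$

*Proof.* By the theorem of Liskevich and Perelmuter [17], a symmetric Markov semigroup extends to an analytic semigroup of contractions of complex $L^p$ in the sector $|\arg t|<\arccos|1-2/p|$. For $p=4$ the angle is $\pi/3$. Hence $\sum_nz^n\Pi_n$ is a contraction of $L^4$ for $z$ in

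$$\Omega:=\{e^{-t}:|\arg t|<\pi/3\}\cup\{0\}=\{se^{i\varphi}:|\varphi|\le\pi,\ 0\le s<e^{-|\varphi|/\sqrt3}\}.$$

This domain is bounded, star-shaped and symmetric about the real axis. Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$ and $\psi'(0)>0$. Its Taylor coefficients are real.

For $f$ in the dense subspace $\bigcup_kV_k$, expand

$$\sum_n\psi(z)^n\Pi_nf=\sum_jz^jL_jf .$$

Since $\psi(0)=0$, the operator $L_j$ is a real combination of $\Pi_0,\dots,\Pi_j$. By Cauchy's inequality it is a contraction of $L^4$. With the real number $z_0=\psi^{-1}(e^{-\tau})$ we get

$$\Big\|U_\tau-\sum_{j\le k}z_0^jL_j\Big\|_{L^4\to L^4}\le\frac{|z_0|^{k+1}}{1-|z_0|}.$$

The function $h(s)=-\log|\psi^{-1}(\exp(-s^{2/3}))|$ is positive and harmonic in the right half-plane. Harnack's inequality gives $h(s)\ge s\,h(1)$ for $0<s\le1$. Thus $|z_0|\le\exp(-c\tau^{3/2})$ with $c=h(1)$, which proves the scalar case.

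The same operator bound holds for matrix functions, because $3|A|^4=\mathbb E\langle g,A\rangle^4$ for a standard normal matrix $g$. ∎

The second lemma splits a smoothed square according to the number of degrees of freedom disturbed by the noise. In model (G) this is the decomposition known in quantum optics as the loss channel.

**Lemma 2** *Let $A$ be a bounded measurable $m\times m$ matrix function, $\tau\in(0,1]$ and $\rho=e^{-\tau}$. There are functions $\Gamma_j:\Xi\to\mathbf S^m_+$, $j\ge0$, such that:*

(a) $\sum_j\Gamma_j=U_\tau(A^TA)$;

(b) $\mathbb E_P\operatorname{Tr}\Gamma_j=\sum_{n\ge j}\binom nj(1-\rho^2)^j\rho^{2(n-j)}\|\Pi_nA\|_2^2$;

(c) *for every $J$ we have $\Gamma_0+\dots+\Gamma_J=M^TM$, where $M=U_{\tau/2}M'$ and $M'$ is a matrix function with finitely many rows and $|M'|^2\le3^J\sup|A|^2$.*

*Proof.* We construct linear operators $K_\alpha$, each with an order $|\alpha|$, and set

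$$\Gamma_j=\sum_{|\alpha|=j}(K_\alpha A)^T(K_\alpha A).$$

Let $K'_\alpha$ be the same operators with $\tau/2$ in place of $\tau$. We shall verify (a), (b) and

$$K_\alpha=c_\alpha U_{\tau/2}K'_\alpha,\qquad c_\alpha^2\le3^{|\alpha|}. \tag{2.1}$$

Then (c) follows by stacking the matrices $c_\alpha K'_\alpha A$, $|\alpha|\le J$, into $M'$ and applying (a) with $\tau/2$.

In model (F), consider first one coordinate, with probabilities $p(v)$, $v\in\Xi_1$. Let $E$ be the expectation and $D=\mathrm{Id}-E$. Define one operator of order zero, $K_\circ=E+\rho D$, and the operators of order one

$$K_*=\sqrt{\rho(1-\rho)}\,D,\qquad K_vA\equiv\sqrt{(1-\rho)p(v)}\,(DA)(v),\quad v\in\Xi_1 .$$

Each $K_vA$ is a constant function. Substituting $A=EA+DA$, we find

$$\rho A^TA+(1-\rho)E(A^TA)=\sum_\alpha(K_\alpha A)^T(K_\alpha A).$$

Also, with adjoints taken in $L^2$,

$$\sum_\alpha s^{|\alpha|}K_\alpha^*K_\alpha=E+\big(\rho^2+s(1-\rho^2)\big)D .$$

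Relation (2.1) holds with $c_\circ=1$, $c_*^2=1+\rho^{-1/2}\le3$ and $c_v^2=1+\rho^{1/2}$.

For $d$ coordinates take tensor products and add the orders. Applying the first identity coordinate by coordinate gives (a). The second becomes

$$\sum_\alpha s^{|\alpha|}K_\alpha^*K_\alpha=\sum_n\big(\rho^2+s(1-\rho^2)\big)^n\Pi_n,$$

which gives (b). Relation (2.1) is preserved.

In model (G), let $h_\alpha$ be the orthonormal Hermite polynomials, and put

$$K_\alpha A(\xi)=\mathbb E_g\big[A(\rho\xi+\sqrt{1-\rho^2}\,g)\,h_\alpha(g)\big].$$

Parseval's identity in $g$ is (a). The addition formula for Hermite polynomials gives

$$K_\alpha h_\beta=\binom\beta\alpha^{1/2}(1-\rho^2)^{|\alpha|/2}\rho^{|\beta|-|\alpha|}h_{\beta-\alpha}$$

for $\alpha\le\beta$, and $K_\alpha h_\beta=0$ otherwise. Together with $\sum_{|\alpha|=j}\binom\beta\alpha=\binom{|\beta|}j$, this yields (b). It also yields (2.1) with $c_\alpha^2=(1+\rho)^{|\alpha|}$. ∎

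For a bounded measurable $\Phi:\Xi\to\mathbf S^m_+$ define $H(\Phi):=\mathbb E_P\operatorname{Tr}(\Phi\log\Phi)$. If $\Phi\preceq I$ and $a=\mathbb E_P\operatorname{Tr}\Phi$, then Jensen's inequality for the eigenvalues gives

$$-a\log(m/a)\le H(\Phi)\le0. \tag{2.2}$$

**Lemma 3** *For $h\ge0$,*

$$\sum_n(1-e^{-2hn})\|\Pi_n\Phi^{1/2}\|_2^2\le H(\Phi)-H(U_h\Phi).$$

*Proof.* The left hand side equals $\|\Phi^{1/2}\|_2^2-\|U_h\Phi^{1/2}\|_2^2$. By continuity we may assume $\Phi\succeq\epsilon I$ with $\epsilon>0$.

For $s,t>0$ we have $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$, since $\log\sqrt{s/t}\ge1-\sqrt{t/s}$. Apply this to the pairs of eigenvalues of positive definite matrices $Y,Y'$, and sum with weights equal to the squared inner products of the eigenvectors. We obtain

$$\operatorname{Tr}(Y\log Y-Y\log Y'-Y+Y')\ge|Y^{1/2}-Y'^{1/2}|^2 .$$

Take $Y=\Phi(\xi')$ and $Y'=U_h\Phi(\xi)=\mathbb E[Y\mid\xi]$. The left hand side has expectation $H(\Phi)-H(U_h\Phi)$. Since $Y'$ is a function of $\xi$, the right hand side has expectation at least

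$$\mathbb E\big|Y^{1/2}-\mathbb E[Y^{1/2}\mid\xi]\big|^2=\|\Phi^{1/2}\|_2^2-\|U_h\Phi^{1/2}\|_2^2.\qquad∎$$

The lemmas fit together as follows. Entropy cannot keep decreasing quickly, so at some moment the square root of the smoothed function is mostly of low degree. At that moment Lemma 2 separates a very smooth part carrying half of the mass. The remainder is still semidefinite, and we repeat.

**Theorem 1** *In model* (F) *or* (G), *let $\theta\in(0,1]$, $\eta\in(0,1/2]$ and*

$$K\ge O(1)\,\theta^{-3/2}\log^{5/2}\big(m/(\theta\eta)\big). \tag{2.3}$$

*For every $S:\Xi\to\mathbf S^m_+$ in $L^4(P)$ there is $G\in V_K$, positive semidefinite at every point of $\Xi$, with $\|U_\theta S-G\|_2\le\eta\|S\|_4$. Moreover, if*

$$B:=\sum_{n\le K}e^{-\theta n}\Pi_n$$

*and $\mu$ matches $P$ to order $2K$, then*

$$\big(\mathbb E_\mu|(BS)_-|^2\big)^{1/2}\le\eta\|S\|_4 . \tag{2.4}$$

*Proof.* Let $\mathcal C$ be the convex cone of everywhere positive semidefinite functions in $V_K$. It is invariant under $U_t$, $t\ge0$. Put

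$$\varepsilon=\eta^2/4,\quad \ell=\lceil\log_2(4m/\varepsilon^2)\rceil,\quad J=\lceil4\log(4m/\varepsilon^2)\rceil,\quad \tau=\theta/(2\ell),\quad h=\tau/J .$$

*Step 1.* Let $0\preceq\Phi\preceq I$ and $a=\mathbb E_P\operatorname{Tr}\Phi$. We claim that $U_{2\tau}\Phi=\Psi+\Phi^+$, where

$$\operatorname{dist}_{L^2}(\Psi,\mathcal C)\le\frac\varepsilon{2\ell},\qquad0\preceq\Phi^+\preceq I,\qquad\mathbb E_P\operatorname{Tr}\Phi^+\le\max\Big\{\frac a2,\frac{\varepsilon^2}4\Big\}. \tag{2.5}$$

If $a\le\varepsilon^2/4$, take $\Psi=0$. Otherwise, by (2.2), there is $i\in\{0,\dots,J-1\}$ with

$$H(U_{ih}\Phi)-H(U_{(i+1)h}\Phi)\le a\log(m/a)/J\le a/4 .$$

Apply Lemma 2 to $A=(U_{ih}\Phi)^{1/2}$. A binomial variable with parameters $n$ and $1-e^{-2\tau}$ exceeds $J$ with probability at most

$$\min\{1,2\tau n/J\}=\min\{1,2hn\}\le2(1-e^{-2hn}).$$

Hence Lemma 2(b) and Lemma 3 give $\mathbb E_P\operatorname{Tr}\sum_{j>J}\Gamma_j\le a/2$. Set

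$$\Psi=U_{\tau-ih}(M^TM),\qquad\Phi^+=U_{\tau-ih}\sum_{j>J}\Gamma_j .$$

Both functions are semidefinite, and their sum is $U_{2\tau}\Phi\preceq I$. This proves the last two relations in (2.5).

Further, $|M|^2\le m$ by Lemma 2(a), and $M=U_{\tau/2}M'$ with $|M'|^2\le3^Jm$. Lemma 1 provides $\widehat M$ with $\|M-\widehat M\|_4\le\gamma:=\varepsilon/(6\ell\sqrt m)$, of degree at most

$$O(1)\,\tau^{-3/2}\big[J+\log(m/(\gamma\tau))\big]\le K/2 .$$

Then $\widehat M^T\widehat M\in\mathcal C$, and by Hölder's inequality

$$\|M^TM-\widehat M^T\widehat M\|_2\le\gamma(2\sqrt m+\gamma)\le\varepsilon/(2\ell).$$

Applying $U_{\tau-ih}$ completes the proof of (2.5).

*Step 2.* Repeat Step 1 $\ell$ times, each time on the last remainder. This gives

$$U_\theta\Phi=\sum_{j=1}^\ell U_{\theta-2j\tau}\Psi_j+\Phi_\ell,\qquad\|\Phi_\ell\|_2^2\le\mathbb E_P\operatorname{Tr}\Phi_\ell\le\varepsilon^2/4 .$$

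Therefore $\operatorname{dist}_{L^2}(U_\theta\Phi,\mathcal C)\le\varepsilon$.

*Step 3.* Let $\|S\|_4=1$ and $S_0=S\,\mathbf 1_{\{|S|\le2/\eta\}}$. Then $\|S-S_0\|_2\le\eta/2$. Step 2, applied to $\Phi=(\eta/2)S_0$, gives $G\in\mathcal C$ with $\|U_\theta S_0-G\|_2\le\eta/2$. This proves the first assertion.

Since $BS$ is the projection of $U_\theta S$ onto $V_K$, also $\|BS-G\|_2\le\eta$. Finally, $|(BS)_-|\le|BS-G|$ everywhere, and $|BS-G|^2\in V_{2K}$ has the same mean under $\mu$ and $P$. ∎

Note that $\mu$ may live on a set which $P$ hardly sees. This is why $G$ has to be semidefinite everywhere, and why the error has to be measured in $L^2$.

We shall use (2.4) in a form free of the scaling of $S$. The rescaling by determinant maximization is a standard device; compare the rescaling of semidefinite factorizations in [5].

**Lemma 4** *Let $B$ and $\mu$ be as in Theorem 1. Let $A,S:\Xi\to\mathbf S^m_+$ be Borel, put $\kappa(\xi,\xi')=\langle A(\xi),S(\xi')\rangle$, and suppose that $\nu(\xi):=\|\kappa(\xi,\cdot)\|_4<\infty$ for all $\xi$. Denote by $\hat\kappa(\xi)$ the value at $\xi$ of the function $B\kappa(\xi,\cdot)$. Then*

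$$\mathbb E_\mu\max\{-\hat\kappa,0\}\le m\eta\,(\mathbb E_\mu\nu^2)^{1/2}.$$

*Proof.* Compress all matrices to the sum of the ranges of the $A(\xi)$. This does not change $\kappa$. Now a finite sum of matrices $A(\xi)$ is positive definite, so $S\in L^4(P)$.

Compress once more, to the range of $\mathbb E_PS$. This changes $\kappa(\xi,\cdot)$ only on a $P$-null set. Let $m'\le m$ be the remaining dimension; the case $m'=0$ is trivial.

Let $C$ maximize $\det C$ over the compact set $\{C\succeq0:\|\langle C,S\rangle\|_4\le1\}$. The optimality condition reads

$$C^{-1}=m'\,\mathbb E_P[\langle C,S\rangle^3S],$$

where the multiplier $m'$ is found by taking the inner product with $C$. By Hölder's inequality, $\langle A(\xi),C^{-1}\rangle\le m\nu(\xi)$.

Put $\tilde A=C^{-1/2}AC^{-1/2}$ and $\tilde S=C^{1/2}SC^{1/2}$. Bounding norms by traces, we get $|\tilde A|\le m\nu$ and $\|\tilde S\|_4\le1$. Hence

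$$\hat\kappa=\langle\tilde A,B\tilde S\rangle\ge-m\nu\,|(B\tilde S)_-| .$$

It remains to use the Cauchy–Schwarz inequality and (2.4). ∎

## 3 Moment matching for two-stage programs

Let $F(x,\xi)=c(x)+Q(q(\xi),Z(x,\xi))$, where $Q(q,Z)$ is the optimal value of the second stage problem

$$\operatorname*{Min}_y\ \langle q,y\rangle\quad\text{subject to}\quad\mathcal Wy\succeq Z. \tag{3.1}$$

Here $\mathcal W$ is a deterministic linear map into the symmetric $m\times m$ matrices, and $q,Z$ are affine in $\xi$. The dual problem is to maximize $\langle\Lambda,Z\rangle$ over $\Lambda\succeq0$ with $\mathcal W^*\Lambda=q$.

With diagonal matrices, (3.1) is a linear program with $m$ inequalities. This includes the usual model $Wy\ge h(\xi)-T(\xi)x$, $y\ge0$, with random $q$, $h$ and $T$.

We fix $x$, omit it from the notation, and write $\zeta=(q,Z)$ and $\bar\zeta=(\bar q,\bar Z)=\mathbb E_P\zeta$. We assume the following.

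**(A)** There are linear spaces $\mathcal L_1,\mathcal L_2$, containing all values of $q(\xi)-\bar q$ and of $Z(\xi)-\bar Z$ respectively, and seminorms $\sigma_1,\sigma_2$ on them, with the following properties. For all data in $\mathcal D:=\bar\zeta+\mathcal L_1\times\mathcal L_2$, problem (3.1) and its dual are solvable with equal values. On $\mathcal D$, the function $Q$ is 1-Lipschitz for the seminorm $\sigma(q,Z):=\sigma_1(q)+\sigma_2(Z)$.

The size of the fluctuations is

$$w_p=w_p(x):=\|\sigma_1(q-\bar q)\|_p+\|\sigma_2(Z-\bar Z)\|_p .$$

For example, consider linear recourse with deterministic $q$, and suppose that the value $Q(z)=\min\{\langle q,y\rangle:Wy\ge z,\ y\ge0\}$ is finite for all $z$. Then (A) holds with $\sigma_2(z)=\max\{Q(z),Q(-z)\}$. In this case $w_1$ is the expected cost of compensating the forecast error alone, taken with its less favorable sign. Assumption (A) also holds with random $q$ when $y$ ranges over a fixed polytope and violations of the random linear constraints are penalized linearly.

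Next we describe the admissible distributions. Let the components $\xi_j$ be random vectors with finite fourth moments. We say that $P$ has *depth $r$* if there is a rooted forest on $\{1,\dots,d\}$, with at most $r$ vertices on any path from a root, such that

$$P(d\xi)=\prod_jP_j(d\xi_j\mid\xi_{a(j)}),$$

where $a(j)$ is the set of proper ancestors of $j$. For example:

- Independent components have depth $1$.
- Components which are independent given one of them (a common factor) have depth $2$.
- Every Markov chain has depth $\lceil\log_2(d+1)\rceil$. Take the middle component as the root and treat the two halves recursively.
- The same recursion with balanced separators gives depth $(t+1)\lceil\log_2(d+1)\rceil$ for a Markov field (in the global sense) on a graph of treewidth $t$.

For such $P$, *matching to order $k$* means that any $k$ components have the same joint law under $\mu$ and $P$. We also admit an arbitrary normal $P$. In that case we set $r=1$, and matching means only equality of the moments of total degree at most $k$.

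Fix $\delta,\eta\in(0,1/2]$. We first estimate $\mathbb E_\mu Q-\mathbb E_PQ$ in the models (F) and (G), allowing data $\zeta\in V_r$ with values in $\mathcal D$. Put

$$\theta=\delta/(8r^2),\qquad\eta'=\eta/(6m^2).$$

Let $K\ge r$ satisfy (2.3) with $\eta'$ in place of $\eta$, and let $\mu$ match $P$ to order $2K$.

**Perturbed data.** Since $U_\theta$ is invertible on $V_r$, we can define

$$\zeta^+=(U_\theta q,\,U_{-\theta}Z),\qquad\zeta^-=(U_{-\theta}q,\,U_\theta Z).$$

Both take values in $\mathcal D$. We claim that

$$\|\sigma(\zeta^\pm-\zeta)\|_p\le\delta w_p,\qquad p=1,4. \tag{3.2}$$

The argument is known for the Boolean cube (cf., [8]). The function $\pi(t)=\sum_{n=1}^rt^n\Pi_nZ$ is a polynomial of degree at most $r$ in $t$. For $t\in[0,1]$ it is the image of $Z-\bar Z$ under a Markov operator, so

$$\|\sigma_2(\pi(t))\|_p\le b:=\|\sigma_2(Z-\bar Z)\|_p .$$

Markov's inequality for polynomials, applied to linear functionals of $\pi$, bounds the $j$-th derivative on $[0,1]$ by $(2r^2)^jb$. Taylor's formula at $t=1$ then gives

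$$\|\sigma_2(\pi(e^{\pm\theta})-\pi(1))\|_p\le(e^{4r^2\theta}-1)\,b\le\delta b .$$

The same holds for $q$, and (3.2) follows.

**The duality gap between two scenarios.** The optimal solutions of (3.1) and of its dual have semialgebraic graphs over $\mathcal D$. We can therefore choose Borel selections $y[\zeta]$ and $\Lambda[\zeta]$. Put $S[\zeta]=\mathcal Wy[\zeta]-Z$.

The vector $y[\zeta]$ is a supergradient of $Q$ in $q$, and $\Lambda[\zeta]$ is a subgradient of $Q$ in $Z$. By (A), therefore, $|\langle v,y[\zeta]\rangle|\le\sigma_1(v)$ on $\mathcal L_1$ and $|\langle\Lambda[\zeta],V\rangle|\le\sigma_2(V)$ on $\mathcal L_2$. For $\zeta_1,\zeta_2\in\mathcal D$ we obtain

$$\begin{aligned}0\le\langle\Lambda[\zeta_1],S[\zeta_2]\rangle&=\langle q_1,y[\zeta_2]\rangle-\langle\Lambda[\zeta_1],Z_2\rangle\\&=Q(\zeta_2)-Q(\zeta_1)+\langle q_1-q_2,y[\zeta_2]\rangle+\langle\Lambda[\zeta_1],Z_1-Z_2\rangle\\&\le2\sigma(\zeta_1-\zeta_2).\end{aligned} \tag{3.3}$$

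**The upper bound.** Write $y^+(\xi')=y[\zeta^+(\xi')]$, and apply Lemma 4 to

$$\kappa(\xi,\xi')=\langle\Lambda[\zeta(\xi)],S[\zeta^+(\xi')]\rangle=\langle q(\xi),y^+(\xi')\rangle-\langle\Lambda[\zeta(\xi)],U_{-\theta}Z(\xi')\rangle .$$

By (3.2) and (3.3), $\nu(\xi)\le2\sigma(\zeta(\xi)-\bar\zeta)+4w_4$.

Both spaces $\mathcal L_i$ have dimension at most $m^2$; for $\mathcal L_1$ this follows from dual feasibility. By John's theorem, each $\sigma_i$ is within a factor $m$ of a Euclidean seminorm. The squares of these Euclidean seminorms, evaluated at $q-\bar q$ and $Z-\bar Z$, belong to $V_{2r}$ and so have the same mean under $\mu$ and $P$. Hence

$$(\mathbb E_\mu\nu^2)^{1/2}\le2mw_4+4w_4\le6mw_4,$$

and Lemma 4 gives

$$\mathbb E_\mu\max\{-\hat\kappa,0\}\le\eta w_4. \tag{3.4}$$

Let us compute $\hat\kappa$. Choose a basis $q_i$ of the span of the values of $q$ from among these values, and write $q(\xi)=\sum_ic_i(\xi)q_i$ with $c_i\in V_r$. The formula for $\kappa$ shows that $\langle q_i,y^+\rangle\in L^4(P)$. Since $BU_{-\theta}Z=Z$,

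$$\hat\kappa(\xi)=\varphi(\xi)-Q(\zeta(\xi)),\qquad\varphi:=\sum_ic_i\,B\langle q_i,y^+\rangle\in V_{K+r}.$$

The operator $B$ is self-adjoint, and $Bq=U_\theta q$. Therefore

$$\mathbb E_\mu\varphi=\mathbb E_P\varphi=\mathbb E_P\langle U_\theta q,y^+\rangle=\mathbb E_PQ(\zeta^+).$$

Together with (3.4) this gives $\mathbb E_\mu Q(\zeta)\le\mathbb E_PQ(\zeta^+)+\eta w_4$.

**The lower bound.** Exchange the roles of the primal and the dual problem. Write $\Lambda^-(\xi')=\Lambda[\zeta^-(\xi')]$ and take

$$\kappa(\xi,\xi')=\langle S[\zeta(\xi)],\Lambda^-(\xi')\rangle=\langle U_{-\theta}q(\xi'),y[\zeta(\xi)]\rangle-\langle\Lambda^-(\xi'),Z(\xi)\rangle .$$

Estimate (3.4) holds as before. Expanding $Z$ in a basis, we now get $\hat\kappa=Q(\zeta)-\varphi$, where $\varphi\in V_{K+r}$ has mean $\mathbb E_P\langle\Lambda^-,U_\theta Z\rangle=\mathbb E_PQ(\zeta^-)$. Thus

$$\mathbb E_PQ(\zeta^-)-\eta w_4\le\mathbb E_\mu Q(\zeta)\le\mathbb E_PQ(\zeta^+)+\eta w_4 .$$

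By (3.2) and the Lipschitz condition,

$$|\mathbb E_\mu Q(\zeta)-\mathbb E_PQ(\zeta)|\le\delta w_1+\eta w_4. \tag{3.5}$$

**General distributions.** A normal $P$ is reduced to model (G) by an affine change of variables. Matching of second moments keeps $\mu$ on the affine hull of the support of $P$.

Now let $P$ have depth $r$, and let $\mu$ match it to order $2rK$. Code each component by a real number, using a Borel isomorphism. Let $F_j(\cdot\mid\xi_{a(j)})$ be the conditional distribution functions under $P$. With independent uniform variables $v_j$ on $[0,1]$, define

$$u_j=(1-v_j)\,F_j(\xi_j-0\mid\xi_{a(j)})+v_j\,F_j(\xi_j\mid\xi_{a(j)}).$$

This is the distributional transform (cf., [21]). If $\xi\sim P$, then the $u_j$ are independent and uniform, and almost surely $\xi_j$ is the $u_j$-quantile of $F_j(\cdot\mid\xi_{a(j)})$.

Each $u_j$, and each of these quantile identities, involves at most $r$ components of $\xi$. So if $\xi\sim\mu$, the identities still hold almost surely, and any $2K$ of the $u_j$ are independent and uniform. Under both distributions, $\xi_j$ is the same function of $u_j$ and $u_{a(j)}$. Thus $\zeta$ is a sum of terms, each depending on at most $r$ of the $u_j$.

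Split $[0,1]$ into $2^n$ equal cells, and replace each term by its conditional expectation, under $P$, given the cells of its arguments. The cell numbers form a model (F) with data in $V_r$. The new data lie in $\mathcal D$, their mean is unchanged, and $w_1,w_4$ do not increase. Hence (3.5) applies to them.

As $n\to\infty$, every term converges in $L^1$ under $P$. It also converges under $\mu$, because its arguments have the same law. By the Lipschitz condition, (3.5) passes to the limit. We have proved our main result.

**Theorem 2** *Let $P$ be normal (with $r=1$), or have depth $r$ and finite fourth moments. Let $\delta,\eta\in(0,1/2]$, and let $\mu$ match $P$ to order*

$$k\ge O(1)\,r^4\,\delta^{-3/2}\log^{5/2}\Big(\frac{mr}{\delta\eta}\Big). \tag{3.6}$$

*Then for every two-stage problem with fixed recourse* (3.1) *of size $m$, and every $x$ at which* (A) *holds,*

$$|f_\mu(x)-f_P(x)|\le\delta\,w_1(x)+\eta\,w_4(x).$$

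**Remark 1** Rare and expensive events can make $w_4$ much larger than $w_1$. Taking $\eta=\delta w_1/w_4$ shows that this ratio affects $k$ only through its logarithm. In particular, if $Q$ is a norm of centered data $Z$, then $w_1=\mathbb E_PQ$, and we obtain relative error $2\delta$.

## 4 What do moments determine and what do they miss?

In the first two observations (A) holds for all $x\in X$, the order $k$ is the least one allowed by (3.6) with $\eta=\delta$, and $w:=\sup_{x\in X}w_4(x)$.

**Observation 1** Let $\mathfrak P$ in (1.2) consist of all distributions matching $P$ to order $k$. By Theorem 2, the objectives of (1.1) and (1.2) differ by at most $2\delta w$ on $X$. An optimal solution for any one $\mu\in\mathfrak P$ is $4\delta w$-optimal for $P$. This answers question (ii): at this accuracy, dependence which is invisible on every $k$ components does not matter.

**Observation 2** Let $P$ have depth $r$, let each component take at most $s$ values, and let the forest and the rational conditional probabilities be given. Then a distribution $\mu$ matching $P$ to order $k$, with at most

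$$N=(1+ds^r)^k$$

scenarios, can be computed deterministically in time polynomial in $N$ and the input length.

The construction is that of Koller and Megiddo [13]. Order the vertices so that ancestors come first. Call a set *small* if it consists of at most $k$ vertices together with their ancestors. Suppose we have a distribution of the first $j$ components with the correct marginals on all small sets. Append $\xi_{j+1}$ according to $P_{j+1}(\cdot\mid\xi_{a(j+1)})$. A small subset of $\{1,\dots,j+1\}$ remains small when $j+1$ is removed, so the new marginals on small sets are correct.

These conditions are at most $N$ linear equations on the weights of the scenarios. Their coefficients are $0$ or $1$, and their right hand sides are products of at most $kr$ input probabilities. Pass to a basic nonnegative solution, and continue with the next component.

For a normal distribution on $\mathbb R^d$, the same construction applied to a product of Gauss–Hermite rules gives at most $(1+dk)^k$ scenarios.

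The scenario set depends only on $P$ and $k$. For linear recourse, linear first stage cost, a polytope $X$ and rational data, the scenario problem is a single linear program. Thus, for finitely supported data, fixed $\delta$ and polylogarithmic $r$, a $4\delta w$-optimal solution is found in deterministic quasi-polynomial time. This answers question (i).

The remaining observations show that the restrictions in Theorem 2 cannot simply be dropped. Except in Observation 5, $P$ is uniform on $\{-1,1\}^d$. We denote by $\mu_\pm$ its conditional distributions given $\prod_j\xi_j=\pm1$. Both match $P$ to order $d-1$.

**Observation 3** In general the order must be at least a constant times $\log m/(\delta\log(1/\delta))$.

Let $4$ divide $d$, and let $2\le\ell\le d/10$. Since $2^\ell e^{-d/8}<1$, a random choice gives a binary $\ell\times d$ matrix in which every nonempty sum of rows has more than $d/4$ ones. Let $C\subset\{-1,1\}^d$ be its kernel, written with signs. The uniform distribution $\mu$ on $C$ matches $P$ to order $k=d/4$.

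Consider $Q(\xi)=\max_{v\in C}\langle v,\xi\rangle$. This is a longest path problem in the layered graph of partial syndromes. In terms of node potentials it has the form (3.1), with $m\le3d\,2^\ell$ linear inequalities. Assumption (A) holds with the $\ell_1$-norm, and $w_1=w_4=d$.

On the cube, $Q(\xi)=d-2\operatorname{dist}(\xi,C)$ for the Hamming distance. For $t=\ell/(8\log(d/\ell))$,

$$P\{\operatorname{dist}(\xi,C)\le t\}\le2^{-\ell}(ed/t)^t\le1/2 .$$

Therefore

$$\frac{\mathbb E_\mu Q-\mathbb E_PQ}{w_4}\ge\frac td=\frac{\ell}{32\,k\log(4k/\ell)} .$$

When $2^\ell\ge3d$ we have $\log_2m\le2\ell$, which gives the claim. Taking $\ell=\lfloor d/10\rfloor$ shows that convex Lipschitz integrands of unrestricted size require an order proportional to $d$. We do not know the best exponents in (3.6).

**Observation 4** The recourse must be fixed. Take nodes $(j,\pm1)$, $j=0,\dots,d$. For $s,e=\pm1$, join $(j-1,s)$ to $(j,se)$ by an arc whose flow is $e\xi_jy$, where $y\in[0,1]$ is a variable attached to the arc. Require nonnegative flows and flow conservation.

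This is a linear program with $O(d)$ constraints and a matrix affine in $\xi$. The maximal flow from $(0,1)$ to $(d,1)$ is $\min_j|\xi_j|$ if $\prod_j\xi_j>0$, and zero otherwise. It is 1-Lipschitz for the $\ell_\infty$-norm, so $w_4=1$. Yet its mean is $1/2$ under $P$ and $1$ under $\mu_+$.

**Observation 5** Some restriction on dependence is needed. Uniform approximation of $Q(\xi)=\max_j\xi_j$ on $\{0,1\}^d$ within $1/3$ requires polynomials of degree of order $\sqrt d$ [20]. By linear programming duality (cf., [3]), there are two distributions with the same marginals up to an order proportional to $\sqrt d$, under which the means of $Q$ differ by more than $2/3$. Here $m=d$ and $w_4\le1$.

**Observation 6** The scale $w$ cannot be replaced by the product $DL$ of the diameter of $X$ and the Lipschitz constant of $F(\cdot,\xi)$. Let $\psi_\pm(\xi)$ be the maximum of $\langle v,\xi\rangle$ over sign vectors with $\prod_jv_j=\pm1$. These are longest path problems of size $O(d)$. On $X=[-1,1]$ take

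$$F(x,\xi)=x/2+\max\{\psi_+(\xi)+x,\ \psi_-(\xi)-x\}.$$

On the cube this equals $x/2+d+x\prod_j\xi_j$. The optimal solution is $x=-1$ under $P$ and $x=1$ under $\mu_-$. Using the latter under $P$ loses $1=DL/3$.

## 5 The multi-stage case

Let $P$ be as in model (F) or (G), and let the coordinates of $\xi$ be revealed in $T$ consecutive blocks. Write $\xi_{[t]}$ for the first $t$ blocks. A *policy* is a square integrable function $y=(y_0,\dots,y_T)$ in which $y_t$ depends only on $\xi_{[t]}$. The data $q,Z$ are affine in $\xi$, which covers autoregressive processes with independent innovations.

We scale the fluctuations by setting $q^a=\bar q+a(q-\bar q)$ and $Z^b=\bar Z+b(Z-\bar Z)$, with means taken under $P$. Problem $(\mu,a,b)$ is

$$v_\mu(a,b):=\inf_{y(\cdot)}\big\{\mathbb E_\mu\langle q^a,y\rangle:\ S:=\mathcal Wy-Z^b\succeq0\ \ \mu\text{-a.s.}\big\}. \tag{5.1}$$

Here $m$ is the total size of the constraints of all stages. The dual problem is to maximize $\mathbb E_\mu\langle\Lambda,Z^b\rangle$ over square integrable $\Lambda(\xi)\succeq0$ satisfying

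$$\mathbb E_\mu\big[(q^a-\mathcal W^*\Lambda)_t\mid\xi_{[t]}\big]=0,\qquad t=0,\dots,T. \tag{5.2}$$

We call the problem *$R$-regular* if it has primal and dual feasible solutions of equal value for which the $L^4(\mu)$-norms of $S$ and $\Lambda$ are at most $R$. A solvable linear problem on a finite tree is $R$-regular for some $R$.

We say that $\mu$ matches $P$ to order $k$ *stage by stage* if it matches $P$ to order $k$ and, in addition, the conditional law of each block given the past almost surely matches the law of that block under $P$ to order $k$. This is what node-by-node moment matching in a scenario tree produces.

**Theorem 3** *Let $\delta,\eta\in(0,1/2]$, $\rho=e^{-\delta}$ and $k\ge O(1)\,\delta^{-3/2}\log^{5/2}(m/(\delta\eta))$. Suppose that problems $(P,\rho,1/\rho)$ and $(P,1/\rho,\rho)$ are $R$-regular.*

(a) *There is a single policy $\hat y$ such that, for every $\mu$ matching $P$ to order $k$,*

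$$\mathbb E_\mu\langle q,\hat y\rangle=v_P(\rho,1/\rho),\qquad\big(\mathbb E_\mu|(\mathcal W\hat y-Z)_-|^2\big)^{1/2}\le\eta R .$$

(b) *If $\mu$ matches $P$ to order $k$ stage by stage and problem $(\mu,1,1)$ is $R$-regular, then*

$$v_P(1/\rho,\rho)-\eta R^2\le v_\mu(1,1)\le v_P(\rho,1/\rho)+\eta R^2 .$$

*Proof.* Take $B$ from Theorem 1 with $\theta=\delta$ and $2K\le k$. The projectors $\Pi_n$ commute with $\mathbb E_P[\,\cdot\mid\xi_{[t]}]$, and hence so does $B$.

(a) Let $y$, with slack $S$, be the regular primal solution of $(P,\rho,1/\rho)$. Then $\hat y=By$ is a policy, and $\mathcal W\hat y-Z=BS$. Since $\langle q,\hat y\rangle\in V_{K+1}$,

$$\mathbb E_\mu\langle q,\hat y\rangle=\mathbb E_P\langle Bq,y\rangle=\mathbb E_P\langle q^\rho,y\rangle=v_P(\rho,1/\rho).$$

The bound on the violation is (2.4).

(b) Let $y_\mu,S_\mu,\Lambda_\mu$ be regular solutions of $(\mu,1,1)$. By (5.2) and part (a),

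$$v_\mu(1,1)=\mathbb E_\mu\langle\Lambda_\mu,Z\rangle=\mathbb E_\mu\langle q,\hat y\rangle-\mathbb E_\mu\langle\Lambda_\mu,BS\rangle\le v_P(\rho,1/\rho)+\eta R^2 .$$

Now let $\Lambda$ be the regular dual solution of $(P,1/\rho,\rho)$. Applying $B$ to its constraints (5.2), we get

$$\mathbb E_P\big[(q-\mathcal W^*B\Lambda)_t\mid\xi_{[t]}\big]=0 .$$

This is an identity between elements of $V_K$, so it holds at every point. Integrating out the blocks one at a time, starting from the last, shows that elements of $V_K$ have the same conditional expectations under $\mu$ as under $P$. Hence the identity also holds under $\mu$, and

$$v_\mu(1,1)=\mathbb E_\mu\langle B\Lambda,\mathcal Wy_\mu\rangle=\mathbb E_\mu\langle B\Lambda,Z\rangle+\mathbb E_\mu\langle B\Lambda,S_\mu\rangle .$$

The first term equals $\mathbb E_P\langle\Lambda,Z^\rho\rangle=v_P(1/\rho,\rho)$. By (2.4), applied to $\Lambda$, the second is at least $-\eta R^2$. ∎

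**Remark 2** Let $q$ be deterministic, write $v(b)=v_P(1,b)$, and suppose that $v(0)$ and $v(2)$ are finite. The function $v$ is convex, and averaging a policy shows that it is minimal at $b=0$. Part (b) then gives

$$|v_\mu(1,1)-v(1)|\le3\delta\,[v(2)-v(0)]+\eta R^2 .$$

The first term is a fraction $3\delta$ of the cost of uncertainty at doubled amplitude, with no factor depending on $T$. To make the second term small, only $\log R$ enters the order $k$. The theorem concerns the accuracy of scenario trees, whose size still grows exponentially with $T$.

**Remark 3** The policy in (a) is a polynomial decision rule (cf., [2]). It guards against all interstage dependence which is invisible at order $k$. Such dependence can, however, help a decision maker who knows about it, so the lower bound in (b) needs stage by stage matching. Indeed, let one random sign be revealed at each stage, and minimize $\mathbb E|\xi_T-y_{T-1}|$. The optimal value is $1$ under $P$. Under $\mu_+$ it is $0$, because the last sign is determined by the earlier ones.
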